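# A short proof of the Lipschitz continuity of uniform strict minima for vector-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk and Leśniewski proved that uniform strict local minima of order 2 with growth constant $\kappa$ depend Lipschitz continuously on linear perturbations, provided that uniform local domination holds with a constant $\kappa_0\le\kappa/2$. We prove this theorem by a single triangle inequality for the distance to the negative cone. The proof works for every $\kappa_0<\kappa$ and uses no property of the cone. We also show that, for a closed convex pointed cone in a space of dimension at least two, the same hypotheses force the perturbed minima to coincide.

**Keywords:** uniform strict minima, domination property, tilt stability, distance function, metric subregularity

## 1. Introduction

For a real-valued function $f$, quadratic growth around a minimum limits how far the minimum can move when $f$ is perturbed (see Bonnans and Shapiro, 2000, Proposition 4.32). In particular, suppose that the functions $f_a=f-a$, with $a$ a small linear functional, have minima $x_a$ in a common neighbourhood $V$, and that for some $\kappa>0$

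$$f_a(v)\ge f_a(x_a)+\kappa\|v-x_a\|^2\quad\text{for all } v\in V.$$

Drusvyatskiy and Lewis (2013, Proposition 2.2) add two such inequalities and conclude that $a\mapsto x_a$ is Lipschitz.

For vector-valued functions, the growth inequality is replaced by the non-membership relation that defines strict minima (Bednarczuk, 2002; Jiménez, 2002). Such relations cannot be added. Bednarczuk and Leśniewski (2015, Theorem 1) nevertheless obtained Lipschitz continuity under an additional uniform domination property. Their proof, the only one known to us, passes through a sequence of inclusions between translated balls and cones.

The purpose of this note is to replace that sequence by one line of inequalities. Let $\rho$ be the distance to the negative cone. Strictness bounds $\rho$ from below at one vector, domination bounds it from above at a second vector, and the two vectors differ by $(a'-a)(x_{a'}-x_a)$. Since $\rho$ is 1-Lipschitz, the theorem follows.

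The ingredients have earlier sources. The pairing of strictness with domination is due to Bednarczuk and Leśniewski. Describing strict minima by a distance to the cone is a known device: Ginchev, Guerraggio and Rocca (2005, 2006) use the oriented distance of Hiriart-Urruty (1979) for this purpose. Our estimate follows the pattern of the scalar estimate of Bonnans and Shapiro. What we add is the observation that the ordinary distance expresses both hypotheses at once, so that no geometry of the cone is needed.

Section 2 contains the definitions, and Section 3 gives the complete proof of the theorem. The last two sections are supplements and play no part in that proof. In Section 4 we show that the Lipschitz constant is in fact zero when the cone is closed, convex and pointed and the image space has dimension at least two. In Section 5 the same triangle inequality yields the two metric subregularity theorems of Bednarczuk and Leśniewski.

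## 2. Uniform strict local minima and the domination property

Throughout, $X$ and $Y$ are real normed spaces, $f:X\to Y$, and $\mathbb B$ is the open unit ball of $Y$. For a continuous linear operator $a\in\mathcal L(X,Y)$ we write $f_a:=f-a$. The set $K\subset Y$ is usually a closed convex pointed cone, but unless stated otherwise we only assume that it is nonempty.

The following are Definitions 1 and 3 of Bednarczuk and Leśniewski (2015), for order 2.

**Definition 1** *A point $\bar x\in X$ is a* uniform strict local minimum of order 2 *of $f$, with constants $\kappa>0$ and $\delta>0$, if there are a neighbourhood $V$ of $\bar x$ and points $x_a\in V$, indexed by $\|a\|<\delta$, such that $x_0=\bar x$ and*

$$f_a(v)-f_a(x_a)\notin\kappa\|v-x_a\|^2\,\mathbb B-K\quad\text{for } v\in V\setminus\{x_a\},\ \|a\|<\delta. \tag{1}$$

**Definition 2** *The* uniform local domination property of order 2 *holds at such a point $\bar x$, with constant $\kappa_0\ge0$, if for the same $V$, $\delta$ and $x_a$*

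$$f_a(v)-f_a(x_a)\in\kappa_0\|v-x_a\|^2\,\mathbb B+K\quad\text{for } v\in V,\ \|a\|<\delta. \tag{2}$$

## 3. The Lipschitz continuity of uniform strict minima

**Theorem 1** *Let $\bar x$ be a uniform strict local minimum of order 2 of $f$ with constants $\kappa$ and $\delta$. Assume that the uniform local domination property of order 2 holds at $\bar x$ with a constant $\kappa_0<\kappa$. Then*

$$\|x_a-x_{a'}\|\le\frac{\|a-a'\|}{\kappa-\kappa_0}\quad\text{whenever } \|a\|,\|a'\|<\delta. \tag{3}$$

**Proof** Put $\rho(y):=\inf_{k\in K}\|y+k\|$. Directly from this formula, for $t\ge0$,

$$y\notin t\mathbb B-K\ \Rightarrow\ \rho(y)\ge t,\qquad y\in t\mathbb B+K\ \Rightarrow\ \rho(-y)\le t,\qquad \rho(y+z)\le\rho(y)+\|z\|. \tag{4}$$

Let $u=x_a$, $v=x_{a'}$ and $r=\|v-u\|$. We may assume that $r>0$. Use in turn (1) for $a$ at the point $v$, the identity $f_a=f_{a'}+(a'-a)$, and (2) for $a'$ at the point $u$. By (4),

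$$\kappa r^2\ \le\ \rho\big(f_a(v)-f_a(u)\big)\ \le\ \rho\big(f_{a'}(v)-f_{a'}(u)\big)+\|a'-a\|\,r\ \le\ \kappa_0r^2+\|a'-a\|\,r.$$

Dividing by $r$ gives (3). $\square$

For a closed convex pointed cone $K$ and $\kappa_0\le\kappa/2$, Theorem 1 gives Theorem 1 of Bednarczuk and Leśniewski (2015), including the Lipschitz constant $2/\kappa$ obtained in their proof.

That proof splits a difference of values into a ball part and a cone part. It absorbs the cone part by convexity of $K$, and then fits a centred ball inside a translated one. None of these steps is needed above. Nor do we appeal to the uniqueness of $x_a$. It follows instead from the same line with $a'=a$, $v=x_a$, and $u$ any other point of $V$ that could replace $x_a$ in (1).

Without domination, both uniqueness and (3) can fail.

**Example 1** *Let $X=V=\mathbb R$, $K=\mathbb R^2_+$ in the Euclidean plane, and $f(x)=(x^2,(x-1)^2)$. Write $a(x)=(a_1x,a_2x)$. The first coordinate of $f_a(v)-f_a(u)$ equals $(v-u)^2$ when $u=a_1/2$, and the second equals $(v-u)^2$ when $u=1+a_2/2$. For $t>0$, both coordinates of every point of $t\mathbb B-K$ are less than $t$. Hence either value of $u$ can serve as $x_a$ in (1), with $\kappa=1$. The choice $x_0=0$ and $x_a=1+a_2/2$ for $a\ne0$ is discontinuous at zero.*

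In particular, the uniqueness asserted in Proposition 3 of Bednarczuk and Leśniewski (2015) requires an additional hypothesis, such as (2) with $\kappa_0<\kappa$.

## 4. Constancy of the minima when $\dim Y\ge2$

For $X=Y=\mathbb R$, $K=\mathbb R_+$ and $f(x)=\kappa x^2$, the minimum $x_a=a/(2\kappa)$ moves with $a$. In higher dimensions the hypotheses of Theorem 1 rule this out. We have not found this fact in the literature. Its proof starts from the usual envelope argument for differentiating an optimal value.

**Theorem 2** *In addition to the assumptions of Theorem 1, let $K$ be a closed convex pointed cone and let $\dim Y\ge2$. Then $x_a=\bar x$ whenever $\|a\|<\delta$.*

**Proof** Put $\Omega=\{a:\|a\|<\delta\}$ and $L=1/(\kappa-\kappa_0)$. Let $\Lambda$ be the set of functionals $\lambda\in Y^*$ of norm one that are nonnegative on $K$. We first show that, for $\lambda\in\Lambda$ and $a,a'\in\Omega$,

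$$\lambda\circ a=\lambda\circ a'\ \Rightarrow\ x_a=x_{a'}. \tag{5}$$

Define $\varphi(a)=\lambda(f_a(x_a))$. Let $a,a+h\in\Omega$. Apply $\lambda$ to (2), first for $a$ at the point $x_{a+h}$ and then for $a+h$ at the point $x_a$. Together with (3), this gives

$$-\lambda(hx_{a+h})-\kappa_0L^2\|h\|^2\ \le\ \varphi(a+h)-\varphi(a)\ \le\ -\lambda(hx_a)+\kappa_0L^2\|h\|^2.$$

Also $|\lambda(hx_{a+h})-\lambda(hx_a)|\le L\|h\|^2$ by (3). Thus $\varphi$ is Fréchet differentiable on $\Omega$, and

$$\varphi'(a)h=-\lambda(hx_a).$$

If $\lambda\circ a=\lambda\circ a'$, the derivative of $\varphi$ along the segment $[a,a']$ vanishes, so $\varphi(a)=\varphi(a')$. The same applies to $a+h$ and $a'+h$ for all small $h$, whence $\varphi'(a)=\varphi'(a')$. Evaluate these derivatives at $h=x^*(\cdot)\,e$, where $x^*\in X^*$ and $\lambda(e)=1$. We get $x^*(x_a)=x^*(x_{a'})$ for every $x^*$, which proves (5).

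If $y\neq0$, one of $y$ and $-y$ lies outside $K$. By the separation theorem, some element of $\Lambda$ does not vanish at $y$. Since $\dim Y\ge2$, we can therefore choose successively $\lambda\in\Lambda$, a nonzero $y\in\ker\lambda$, and $\mu\in\Lambda$ with $\mu(y)\ne0$. Rescale $y$ so that $\mu(y)=1$.

For $h\in\mathcal L(X,Y)$ put $h_1=\mu(h(\cdot))\,y$. Then $\|h_1\|\le\|y\|\|h\|$, $\lambda\circ h_1=0$ and $\mu\circ(h-h_1)=0$. For $a\in\Omega$ and small $h$, applying (5) to $\lambda$ and then to $\mu$ gives

$$x_a=x_{a+h_1}=x_{a+h}.$$

So $a\mapsto x_a$ is locally constant on the connected set $\Omega$, and hence equal to $x_0=\bar x$. $\square$

The hypotheses of Theorem 2 can be satisfied.

**Example 2** *Let $K=\mathbb R^2_+$ in the Euclidean plane, let $f(x)=(\|x\|,\|x\|)$, and let $V$ be the open unit ball of $X$. For $\|a\|<1/2$ and $v\in V$, both coordinates of $f_a(v)$ are at least $\|v\|/2\ge\|v\|^2/2$. Hence (1) and (2) hold with $x_a=0$, $\kappa=\delta=1/2$ and any $\kappa_0\ge0$.*

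## 5. Metric subregularity of subdifferentials

In this section $K$ is a cone with $K\cap(-K)=\{0\}$. The ideal subdifferential (Valadier, 1972) and the Pareto subdifferential (Isac and Postolica, 1993) are

$$\partial_If(v)=\{a\in\mathcal L(X,Y): f_a(w)-f_a(v)\in K\ \text{ for all } w\in X\},$$

$$\partial_Pf(v)=\{a\in\mathcal L(X,Y): f_a(w)-f_a(v)\notin -K\setminus\{0\}\ \text{ for all } w\in X\}.$$

We write $d$ for the distance from a point to a set, with $d(\cdot,\emptyset)=+\infty$.

**Theorem 3** *Let $\partial$ be $\partial_I$ or $\partial_P$, let $\bar a\in\partial f(\bar x)$, and put $S=(\partial f)^{-1}(\bar a)$. Suppose that there are neighbourhoods $V$ of $\bar x$ and $U$ of $\bar a$, and constants $0\le c_0<c$, such that*

$$f_{\bar a}(v)-f_{\bar a}(\bar x)\notin c\,d^2(v,S)\,\mathbb B-K\quad\text{for } v\in V\setminus\{\bar x\}, \tag{6}$$

$$f_a(w)-f_a(v)\in c_0\,d^2(v,S)\,\mathbb B+K\quad\text{for } v\in X,\ a\in\partial f(v)\cap U,\ w\in S. \tag{7}$$

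*Then $\partial f$ is metrically subregular at $\bar x$ for $\bar a$. More precisely,*

$$d(v,S)\le\frac{d(\bar a,\partial f(v)\cap U)}{c-c_0}\quad\text{for all } v\in V.$$

**Proof** By (7) with $a=\bar a$, the difference of any two values of $f_{\bar a}$ on $S$ lies in $K\cap(-K)$. Hence $f_{\bar a}(w)=f_{\bar a}(\bar x)$ for all $w\in S$.

Let $v\in V$ with $r:=d(v,S)>0$, and let $a\in\partial f(v)\cap U$. For every $w\in S$, relations (4), (6) and (7) give

$$cr^2\le\rho\big(f_{\bar a}(v)-f_{\bar a}(w)\big)\le\rho\big(f_a(v)-f_a(w)\big)+\|a-\bar a\|\|v-w\|\le c_0r^2+\|a-\bar a\|\|v-w\|.$$

Take the infimum over $w$, divide by $r$, and take the infimum over $a$. $\square$

For $\partial_I$, condition (7) holds automatically with $c_0=0$ and $U=\mathcal L(X,Y)$. This gives Theorem 2 of Bednarczuk and Leśniewski (2015).

For $\partial_P$, the relation $a\in\partial_Pf(v)$ makes $v$ a minimum of $f_a$. Hypothesis (ii) of their Theorem 3 therefore implies (7) with $c_0=c/2$, and that theorem follows as well.

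Neither case needs $f$ to be $K$-convex. The scalar prototype of both results is due to Aragón Artacho and Geoffroy (2008, 2014).
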